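# Adaptive Intervention On Default Contagion: Asymptotic Optimality With Sharp Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a regulator who injects equity during a default cascade on a directed configuration model with $n$ banks and unit loans, and who learns the links only as losses are recorded. Xu (2017) found the asymptotically best policy among those scheduled in advance, for bounded degrees and under a stability condition. We treat all adapted policies and assume no stability. The optimal cost per bank is given by an explicit min–max in two real variables, and is attained by a threshold policy, up to an error that we bound for every finite network. The error is $O(n^{-1/2})$ when the degrees have bounded second moments, and it vanishes when the type distribution converges with its first moments. If the vulnerable banks have bounded degrees, the limiting data are generic and the empirical data converge at rate $n^{-1/2}$, a threshold policy has *total* expected cost within a constant of the optimum. Examples show that both rates are attained, and that at exceptional data feedback can save a total cost of order $\sqrt n$.

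**Keywords:** configuration model, default contagion, partial information, duality, bounded regret.

| Important formulations | Section |
|---|---|
| Stochastic control problem (SCP) | 4 |
| Min–max problem (MM) | 5 |
| Regularity condition (R) | 8 |

# Part 1. Introduction

## 1. Introduction

When a bank fails, its creditors write down their loans, and some of them fail in turn. A regulator can interrupt this process by supplying equity, but support is costly. Moreover, the regulator may know how many loans each bank has made and received without knowing the counterparties. It must then decide on each rescue while the network is still being revealed.

The resulting stochastic control problem is too large for dynamic programming. A natural simplification is to schedule the interventions in advance, let the network grow, and optimize the deterministic limit. This leaves open what is lost by ignoring the course of the crisis. The question is delicate because the cascade ends at a hitting time, which the regulator influences and which can depend discontinuously on the policy.

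Our method is to fix a tentative end time and put a price on every unpaid loan. The problem then separates into one explicitly solvable problem per bank. These solutions bound the realized cost of every policy from below, up to a martingale. We control the martingale for all end times and prices at once, so both can be chosen after the cascade has ended.

## 2. Relations to previous literature

Amini, Cont and Minca (2016) determine the asymptotic size of the uncontrolled cascade. Amini, Minca and Sulem (2015, 2017) introduce intervention under partial information and apply dynamic programming to small core–periphery networks.

The closest work is Xu (2017), whose model we use. Its main results, Theorems 10.2 and 10.3, give an optimal threshold policy and its limiting fraction of defaults. The form of the thresholds and their monotonicity are due to that paper. Those theorems have four restrictions.

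1. The competing policies are *open-loop*: the decision depends only on the time and on the state of the selected bank. The value of the original stochastic problem is not shown to converge.
2. The degrees have bounded second moments, and in the limit the banks that can default have bounded degrees. Unbounded degrees are treated by truncating the limit problem.
3. The terminal fixed point is assumed to be stable, unless it equals one.
4. No bound is given on the loss of optimality in a finite network.

Amini, Cao and Sulem (2021) prove central limit theorems for the cascade and use its limits to target interventions. Cianfanelli et al. (2026) optimize changes to the thresholds of a configuration model that are made before the cascade starts. Cuchiero, Reisinger and Rigger (2021) study bailouts in a diffusive mean field model. We know of no result that solves the problem of Xu (2017) asymptotically over all adapted policies.

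Our two rates have analogues in mean field control. Cecchin (2020) obtains the rate $n^{-1/2}$ for finite state spaces, and Cardaliaguet et al. (2023) obtain $n^{-1}$ for diffusions on an open dense set of initial data. Those results concern a fixed horizon and regular costs, and do not cover our hitting time.

Two ideas in our proof are borrowed. Pricing a coupling constraint is the relaxation of Whittle (1988). Pathwise bounds with martingale corrections are the basis of information relaxation (Brown, Smith and Sun, 2010). Ye, Zhu and Zhou (2014) combine the two for weakly coupled dynamic programs.

## 3. Contributions

Theorem 9.1 holds for every finite network and every intervention cost. It approximates the optimal cost over all adapted policies by an explicit min–max and gives a threshold policy with the same error. Under the second moment assumption of Xu (2017), the error per bank is $O(n^{-1/2})$.

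Theorem 9.2 gives the limiting cost and fraction of defaults when the type distribution converges with its first moments. It needs neither bounded degrees nor stability. For all but countably many intervention costs, it also shows that all asymptotically optimal policies have the same limiting fraction of defaults.

Theorem 9.3 improves the error to $O(1/n)$ when the vulnerable banks have bounded degrees, the limiting data lie outside an algebraic curve, and the empirical data converge at rate $n^{-1/2}$. The total saving available from feedback then stays bounded as the network grows. Theorem 11.1 shows that both rates for the optimal cost are sharp and that the exceptional data must be excluded.

Part 2 states the model. Part 3 develops the bounds and proves the first three theorems, and Part 4 gives the examples. The standard results we use are stated in the Appendix.

# Part 2. Model Description and Dynamics

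## 4. Basic setup

There are $n$ banks, or nodes. Node $v$ has *type* $(i_v,j_v,c_v)\in\mathbb N_0^3$. Its in degree $i_v$ counts the unit loans it has made, its out degree $j_v$ counts those it owes, and $c_v$ is its initial equity. We assume $m:=\sum_v i_v=\sum_v j_v\ge1$, and match the in and out half links uniformly at random. Let $P_n$ be the empirical distribution of the types.

### 4.1. Initial condition

A node has defaulted initially if $c_v=0$. It is *vulnerable* if $1\le c_v\le i_v$ and *invulnerable* if $c_v>i_v$. A node that has not defaulted is *liquid*. Put
$$\Sigma^2=m+\sum_{v\text{ vulnerable}}(i_v^2+j_v^2).$$
Let $d\ge1$ bound the in and out degrees of the vulnerable nodes. Unless a fixed bound is specified, we take the smallest such $d$, so that $d\le\Sigma$.

### 4.2. Dynamics

At each step a hidden out link of a defaulted node is revealed. Its other end is uniform among the unmatched in half links (Xu, 2017, Lemma 4.1). We may therefore list the $m$ in half links in uniformly random order and call the owner $W_k$ of the $k$th one the node *selected* at step $k$. Let $l_k^v$ count the selections of $v$ up to step $k$.

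The regulator's filtration $(\mathcal G_k)$ contains these selections. It may also contain the identities of the debtors and independent randomization. We only require
$$\mathbb P(W_{k+1}=v\mid\mathcal G_k)=\frac{i_v-l_k^v}{m-k}.\tag{4.1}$$

After seeing $W_k=v$, the regulator may give units of equity to liquid nodes. If $v$ is liquid, it then defaults when $l^v_k$ has reached $c_v$ plus the units it has received. Default is permanent.

Let $X_k^v$ indicate that $v$ has defaulted by step $k$, and let $IT_k$ count the units supplied. For an intervention cost $K>0$, define
$$D_k=\sum_vX_k^v,\qquad Z_k=K\,IT_k+D_k,\qquad Q_k=\sum_vj_vX_k^v-k.$$
Thus $Q_k$ counts the hidden out links of the default set. The cascade ends at $T=\min\{k:Q_k=0\}$. Since $Q$ falls by at most one per step and $Q_0\ge0\ge Q_m$, we have $T\le m$. The problem is
$$V_n=\inf_\mu J_n(\mu),\qquad J_n(\mu)=\frac1n\mathbb E Z_T,\tag{SCP}$$
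where $\mu$ ranges over all adapted policies. We continue every policy up to step $m$. Steps after $T$ do not affect its cost.

Call step $k$ *critical* if the selected node $v$ was liquid at step $k-1$ and $l_k^v\ge c_v$. The following reduction appears in Amini, Minca and Sulem (2015) and in Xu (2017).

**Lemma 4.1.** *Every policy can be replaced by one that supplies equity only at critical steps, one unit to the selected node. The replacement has the same defaults and, on every path, no larger $IT_k$.*

*Proof.* Simulate the original policy, and supply a unit at a critical step exactly when the node survives in the simulation. A node that survives $l$ selections receives $(l-c_v+1)^+$ units. The original policy must have supplied at least that many. ∎

We consider only such policies from now on, and call an intervention a *rescue*.

# Part 3. The Asymptotic Control Problem

## 5. Assumptions and definitions

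The finite network bound needs no assumption. The limit statements use the following two.

**Assumption 1.** $P_n$ converges pointwise to a probability distribution $p$, and
$$m/n\to\lambda:=\sum i\,p(i,j,c)=\sum j\,p(i,j,c)\in(0,\infty).$$

**Assumption 2.** Assumption 1 holds, the degrees of the vulnerable nodes are at most a fixed $d$, and $p$ gives positive mass to some vulnerable type.

The letter $\alpha=(i,j,c)$ always denotes a vulnerable type, with $p_\alpha=p(i,j,c)$. Under Assumption 2 it ranges over the finitely many such types with $i,j\le d$. The initial shock is described by
$$\xi=\sum_{i,j}p(i,j,0),\qquad b=\sum_{i,j}j\,p(i,j,0).$$
An index $n$ marks a quantity computed from $P_n$ in place of $p$. For example, $\lambda_n=m/n$.

Fix $\alpha$ and take $i$ independent uniform points in $[0,1]$. Let $B(t)$ count those in $[0,t]$, and let $\sigma$ be the $c$th smallest. For $x,t\in[0,1]$ put
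$$\delta_\alpha(x,t)=\mathbb P(B(x\wedge t)\ge c),\qquad \rho_\alpha(x,t)=\mathbb E\big[\mathbf 1_{\{B(x\wedge t)<c\}}(B(t)-c+1)^+\big].$$
These are the default probability and the expected number of rescues by time $t$ when rescues start at time $x$. Both are continuous, and polynomial on each of the regions $x\le t$ and $x\ge t$. For $0<t<1$ and $t\ne x$,
$$\partial_t\delta_\alpha=\nu_\alpha\mathbf 1_{\{t<x\}},\qquad \partial_t\rho_\alpha=\nu_\alpha\mathbf 1_{\{t>x\}},\tag{5.1}$$
where
$$\nu_\alpha=\frac{\mathbb E\big[(i-B(t))\mathbf 1_{\{B(x\wedge t)<c,\ B(t)\ge c-1\}}\big]}{1-t}\in(0,i]$$
is the rate of critical selections.

For a vector of thresholds $x=(x_\alpha)$, define
$$\begin{aligned}
\bar D_x(t)&=\xi+\sum_\alpha p_\alpha\delta_\alpha(x_\alpha,t),\\
\bar Z_x(t)&=\bar D_x(t)+K\sum_\alpha p_\alpha\rho_\alpha(x_\alpha,t),\\
\bar Q_x(t)&=b+\sum_\alpha jp_\alpha\delta_\alpha(x_\alpha,t)-\lambda t.
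\end{aligned}$$

**Definition 5.1.** (Min–max problem) For an end time $y\in[0,1]$, a price $\theta$ and a type $\alpha$, let
$$a=1+\theta j,\qquad g(s)=K\Big(1+(i-c)\frac{y-s}{1-s}\Big)\quad(0\le s<y).$$
Put
$$\phi_\alpha(y,\theta)=\mathbb E\big[\mathbf 1_{\{\sigma<y\}}\min\{a,g(\sigma)\}\big],\qquad f(y,\theta)=\xi+\theta(b-\lambda y)+\sum_\alpha p_\alpha\phi_\alpha(y,\theta),$$
and
$$w(p)=\min_{0\le y\le1}G(y),\qquad G(y)=\max_{0\le\theta\le K}f(y,\theta).\tag{MM}$$

Here $a$ is the priced cost of a default, and $g(s)$ is the expected cost of keeping a critical node liquid from $s$ to $y$. The function $f$ is concave in $\theta$, and continuous by dominated convergence.

**Definition 5.2.** (Thresholds) Let $z\in[0,y]$. Call $\alpha$ *tied* if $g\equiv a$ on $[0,y)$, and in that case set $x_\alpha(y,\theta,z)=z$. Otherwise set
$$x_\alpha(y,\theta,z)=\begin{cases}y,&a\le K,\\[2pt] 1-(1-y)\dfrac{(i-c)K}{(i-c+1)K-a},&K<a<K(1+(i-c)y),\\[6pt] 0,&\text{otherwise.}\end{cases}$$

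These are the thresholds of Xu (2017), whose multiplier corresponds to $-\theta$.

**Lemma 5.1.** *For all $y$ and $\theta$,*
$$\phi_\alpha(y,\theta)=\min_{0\le x\le1}\{a\delta_\alpha(x,y)+K\rho_\alpha(x,y)\},\tag{5.2}$$
*and the minimum is attained at $x_\alpha(y,\theta,z)$. Consequently, for every threshold vector $x$,*
$$\bar Z_x(y)+\theta\bar Q_x(y)\ge f(y,\theta),\qquad \bar Z_x(y)+K\bar Q_x(y)^+\ge G(y).\tag{5.3}$$
*Let $y^*$ minimize $G$ and let $\theta^*$ maximize $f(y^*,\cdot)$ on $[0,K]$. There is $z^*\in[0,y^*]$ such that $x^*=x(y^*,\theta^*,z^*)$ satisfies*
$$\theta^*\bar Q_{x^*}(y^*)=K\bar Q_{x^*}(y^*)^+,\qquad \bar Z_{x^*}(y^*)+K\bar Q_{x^*}(y^*)^+=w(p).\tag{5.4}$$

*Proof.* Given $\sigma$, the $i-c$ larger points are uniform on $(\sigma,1)$. Hence
$$a\delta_\alpha(x,y)+K\rho_\alpha(x,y)=\mathbb E\big[\mathbf 1_{\{\sigma<y\}}\big(a\mathbf 1_{\{\sigma\le x\}}+g(\sigma)\mathbf 1_{\{\sigma>x\}}\big)\big].$$
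The function $g$ is constant or strictly decreasing. For an untied type, $g>a$ before $x_\alpha$ and $g<a$ after it. This proves (5.2), and (5.3) follows by summation.

The right and left derivatives of $\phi_\alpha$ in $\theta$ are $j\,\mathbb P(\sigma<y,\,g(\sigma)>a)$ and $j\,\mathbb P(\sigma<y,\,g(\sigma)\ge a)$. So, as $z$ runs from $0$ to $y^*$, the number $\bar Q_{x(y^*,\theta^*,z)}(y^*)$ runs continuously from the right derivative of $f(y^*,\cdot)$ at $\theta^*$ to the left derivative. We can make it zero if $0<\theta^*<K$, nonpositive if $\theta^*=0$, and nonnegative if $\theta^*=K$. This gives the first identity in (5.4). The second follows from (5.2). ∎

We call such a triple $(y^*,\theta^*,z^*)$ a *plan* for $p$.

## 6. The contagion process under threshold policies

The *threshold policy* $\mu^x$ rescues a node of initial type $\alpha$ at a critical step $k$ exactly when $k>mx_\alpha$. With $s=k\wedge\lfloor mx_\alpha\rfloor$, such a node has $X_k^v=\mathbf 1_{\{l_s^v\ge c\}}$ and has received $\mathbf 1_{\{l^v_s<c\}}(l_k^v-c+1)^+$ units.

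In Sections 6 and 7, $C$ denotes an absolute constant.

**Lemma 6.1.** *Let $v$ have in degree $i$, and let $s,t\in[0,1]$. The laws of $(l^v_{\lfloor ms\rfloor},l^v_{\lfloor mt\rfloor})$ and $(B(s),B(t))$ differ by at most $5i/m$ on every event.*

*Proof.* The positions of the half links of $v$ are $i$ draws without replacement from $\{1,\dots,m\}$. The two cut points divide this set into three colours, so drawing with replacement costs at most $3i/m$ by Lemma A.1. Moving the cut points from $\lfloor ms\rfloor/m$ and $\lfloor mt\rfloor/m$ to $s$ and $t$ costs at most $2i/m$. ∎

**Proposition 6.1.** *Under $\mu^x$, for $t\in[0,1]$ and $k=\lfloor mt\rfloor$,*
$$|\mathbb ED_k-n\bar D^n_x(t)|\le5,\quad |\mathbb EZ_k-n\bar Z_x^n(t)|\le5(1+Kd),\quad |\mathbb EQ_k-n\bar Q^n_x(t)|\le6d.\tag{6.1}$$
*Also $\operatorname{Var}D_k\le n$ and $\operatorname{Var}Q_k\le\Sigma^2$. If all $x_\alpha\le y$ and $h=\lfloor my\rfloor$, then*
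$$D_T\le D_h,\qquad IT_T\le IT_h+Q_h^+,\tag{6.2}$$
*and*
$$J_n(\mu^x)\le\bar Z^n_x(y)+K\bar Q^n_x(y)^++C(1+K)\Sigma/n.\tag{6.3}$$

*Proof.* For (6.1), apply Lemma 6.1 to each vulnerable node and use $\sum_v i_v=m$. The indicators $X_k^v$ are nonincreasing functions of the positions of disjoint sets of half links. Their covariances are nonpositive by Lemma A.2, which gives the variance bounds.

If all $x_\alpha\le y$, no node defaults after step $h$. So either $T\le h$ or $T=h+Q_h$, and (6.2) follows. Finally, $\mathbb EQ_h^+\le(\mathbb EQ_h)^++\Sigma$, which gives (6.3). ∎

## 7. The contagion process under adapted policies

### 7.1. The problem for one node

Fix a vulnerable node of type $(i,j,c)$, a horizon $h\in\{0,\dots,m\}$ and $\theta\in[0,K]$. At each of its critical steps up to $h$, we either pay $K$ and continue, or pay $a=1+\theta j$ and stop.

For $0\le i-l\le m-k$, let $\psi_k(l)$ be the least expected future payment if the node is liquid after step $k$ with $l$ selections. Then $\psi_k=0$ for $k\ge h$. For $1\le k\le h$,
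$$\psi_{k-1}(l)=\pi\,\chi_k(l+1)+(1-\pi)\,\psi_k(l),\qquad \pi=\frac{i-l}{m-k+1},\tag{7.1}$$
where terms of weight zero are omitted and, for every $k$,
$$\chi_k(l)=\begin{cases}\psi_k(l),&l<c,\\ \min\{a,K+\psi_k(l)\},&l\ge c.\end{cases}$$
Put $\Delta_k(l)=\chi_k(l+1)-\psi_k(l)$ if $1\le i-l\le m-k$, and $\Delta_k(l)=0$ otherwise. In particular $\Delta_m=0$.

**Lemma 7.1.**

1. $\psi_0(0)\ge\phi_\alpha(h/m,\theta)-5(1+Kd)\,i/m$.
2. $0\le\Delta_k(l)\le K$.
3. *For $k<m$, changing $(h,\theta)$ to $(h',\theta')$ changes $\Delta_k(l)$ by at most*
$$2j|\theta-\theta'|+\frac{2Ki|h-h'|}{m-k}.$$
*Moreover, $\Delta_k(l)$ is the same for all $h\le k$.*

The proof is in Section 10.1.

### 7.2. A pathwise lower bound

Fix any adapted policy. If $v=W_k$ is vulnerable and was liquid at step $k-1$, put $Y_k(h/m,\theta)=\Delta^v_k(l^v_{k-1})$. Otherwise put $Y_k=0$. Extend $Y_k$ to all $\zeta=(y,\theta)\in[0,1]\times[0,K]$ by linear interpolation in $y$. For each fixed $\zeta$,
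$$M_k(\zeta)=\sum_{s=1}^k\big(Y_s(\zeta)-\mathbb E[Y_s(\zeta)\mid\mathcal G_{s-1}]\big)$$
is a martingale. The conditional expectations are finite sums given by (4.1), so $M_k$ is continuous in $\zeta$.

**Proposition 7.1.** *On every path, and for all $\theta\in[0,K]$ simultaneously,*
$$Z_T\ge nf_n(T/m,\theta)+M_T(T/m,\theta)-5(1+Kd).\tag{7.2}$$

*Proof.* Fix $(h,\theta)$. For $k\le h$ put
$$S_k=K\,IT_k+\sum_v(1+\theta j_v)X_k^v+\sum_{v\text{ vulnerable}}(1-X_k^v)\psi^v_k(l_k^v).$$
Consider a vulnerable node $v$ that is liquid at step $k-1$, with $l=l^v_{k-1}$. If it is not selected at step $k$, its term $\psi^v_{k-1}(l)$ becomes $\psi^v_k(l)$. If it is selected, its new payment plus its new term is at least $\chi^v_k(l+1)$, whatever the regulator does.

By (7.1), its contribution to $S_k-S_{k-1}$ is therefore at least $(\mathbf 1_{\{W_k=v\}}-\pi)\Delta^v_k(l)$. This also holds when $\pi\in\{0,1\}$, where the bound is zero. Summing over $v$ and $k$ gives $S_h\ge S_0+M_h(h/m,\theta)$.

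Now $S_h=Z_h+\theta(Q_h+h)$, and Lemma 7.1(1) gives
$$S_0-\theta h\ge nf_n(h/m,\theta)-5(1+Kd).$$
These relations hold on every path for every $(h,\theta)$. We may thus take $h=T$, where $Q_T=0$. ∎

**Proposition 7.2.** *For every adapted policy,*
$$\Big\|\sup_\zeta\max_k|M_k(\zeta)|\Big\|_4\le CK\Sigma.\tag{7.3}$$
*Under Assumption 2, fix $\zeta^*=(y^*,\theta^*)$ with $y^*<1$, and let*
$$\Omega(\varrho)=\sup_{|\zeta-\zeta^*|\le\varrho}\max_k|M_k(\zeta)-M_k(\zeta^*)|.$$
*There is a constant $C'$, independent of $n$ and of the policy, such that*
$$\|\Omega(\varrho)\|_4\le C'\varrho\sqrt n\qquad\text{for all }\varrho>0.\tag{7.4}$$

The proof is in Section 10.2.

## 8. Regularity and stability

Assumption 2 holds throughout this section, and $w=w(p)$.

**Definition 8.1.** A plan is *regular* if $0<y^*<1$ and there is $\gamma>0$ such that every $y\in[0,1]$ has some $\theta\in[0,K]$ with
$$f(y,\theta)\ge w+\gamma\big((y-y^*)^2+(\theta-\theta^*)^2\big).\tag{R}$$

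The policy $\mu^{x^*}$ rescues every critical node after time $y^*$. For the finer bound we withdraw this guarantee from the types that receive no earlier support:
$$x^\circ_\alpha=\begin{cases}x^*_\alpha,&x_\alpha^*<y^*,\\1,&x^*_\alpha=y^*.\end{cases}$$
Write $\bar Z=\bar Z_{x^\circ}$, $\bar Q=\bar Q_{x^\circ}$ and $\bar\Lambda=\bar Z+\theta^*\bar Q$. On $[0,y^*]$ these agree with the functions for $x^*$, so $\bar\Lambda(y^*)=w$. If $0<y^*<1$, they are polynomials near $y^*$, because no $x_\alpha^\circ$ equals $y^*$.

**Proposition 8.1.** *Consider a plan with $0<y^*<1$.*

1. *If (R) holds with the term $(y-y^*)^2$ omitted, then $\bar\Lambda'(y^*)=0$, $\theta^*>0$ and $\bar Q'(y^*)<0$.*
2. *If the plan is regular, there are $\eta>0$ and $y_1\in(y^*,1)$ such that*
$$\bar Q(t)\ge\eta(y^*-t)\ \text{ on }[0,y^*],\qquad \bar Q(t)\le-\eta(t-y^*)\ \text{ on }[y^*,y_1].\tag{8.1}$$

*Proof.* (1) Given $y$, take $\theta$ from the hypothesis. By (5.4), $(\theta-\theta^*)\bar Q(y^*)\le0$. Then (5.3) gives
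$$\bar\Lambda(y)\ge w+\gamma(\theta-\theta^*)^2-|\theta-\theta^*|\,|\bar Q(y)-\bar Q(y^*)|\ge w-\frac{(\bar Q(y)-\bar Q(y^*))^2}{4\gamma}.$$
The last term is $O((y-y^*)^2)$ on both sides of $y^*$, so $\bar\Lambda'(y^*)=0$. By (5.1), $\bar Z'(y^*)>0$. Hence $\theta^*\bar Q'(y^*)<0$.

(2) By (R), $y^*$ is the only minimizer of $G$. Since $\theta^*>0$, (5.4) gives $\bar Q(y^*)\ge0$.

Suppose $\bar Q(y^*)>0$. After $y^*$ we have $\bar Q_{x^*}'=-\lambda$ and $\bar Z_{x^*}'\le K\sum_\alpha ip_\alpha\le K\lambda$. Then (5.3) and (5.4) give $G(t)\le w$ for $t$ slightly above $y^*$, a contradiction. So $\bar Q(y^*)=0$.

For $t<y^*$,
$$\bar Z(t)+K\bar Q(t)^+\ge G(t)>w=\bar Z(y^*)\ge\bar Z(t),$$
and thus $\bar Q(t)>0$. Together with $\bar Q'(y^*)<0$ and continuity, this proves (8.1). ∎

**Proposition 8.2.** (Regularity is generic) *Fix $K$, $d$ and the vulnerable masses $(p_\alpha)$, not all zero. There is a nonzero polynomial $\mathcal P$ in two variables such that every $p$ with these masses and $\mathcal P(b,\lambda)\ne0$ has a regular plan.*

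The proof is in Section 10.3. When $\sum_\alpha p_\alpha<1$, the feasible pairs $(b,\lambda)$ fill a two-dimensional region. The excluded pairs form a nowhere dense null subset of it.

## 9. Main results

### 9.1. Arbitrary degrees

**Theorem 9.1.** *There is an absolute constant $C$ with the following property. Take any finite network with $m\ge1$, any $K>0$, and the thresholds $x^*$ of any plan for $P_n$. Then*
$$w(P_n)-C(1+K)\frac\Sigma n\le V_n\le J_n(\mu^{x^*})\le w(P_n)+C(1+K)\frac\Sigma n.$$
*Moreover, every adapted policy satisfies*
$$\mathbb E\big(w(P_n)-Z_T/n\big)^+\le C(1+K)\Sigma/n.\tag{9.1}$$

In particular, for fixed $K$ the error is $O(n^{-1/2})$ when $\sum_v(i_v^2+j_v^2)=O(n)$.

**Theorem 9.2.** *Under Assumption 1 the following hold.*

1. $V_n\to w(p)$.
2. *For every plan for $p$, we have $J_n(\mu^{x^*})\to w(p)$. Under this policy,*
$$\frac{D_T}{n}\to\xi+\sum_\alpha p_\alpha\,\mathbb P\big(\mathrm{Bin}(i,x^*_\alpha)\ge c\big)\qquad\text{in }L^1.$$
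3. *As a function $w(K)$ of the intervention cost, $w(p)$ is concave, hence differentiable outside a countable set. Wherever $w'(K)$ exists, every sequence of adapted policies with $J_n\to w(K)$ satisfies*
$$\frac{IT_T}{n}\to w'(K),\qquad \frac{D_T}{n}\to w(K)-Kw'(K)\qquad\text{in }L^1.$$

### 9.2. Bounded degrees

Measure the distance between the empirical and limiting data by
$$\epsilon_n=|b_n-b|+|\lambda_n-\lambda|+\sum_\alpha|P_n(\alpha)-p_\alpha|.$$

**Theorem 9.3.** *Let Assumption 2 hold, and let $(y^*,\theta^*,z^*)$ be a regular plan for $p$. Such a plan exists whenever $(b,\lambda)$ is outside the curve of Proposition 8.2. There is a constant $C$ such that, for all large $n$,*
$$f_n(y^*,\theta^*)-C\Big(\frac1n+\epsilon_n^2\Big)\le V_n\le J_n(\mu^{x^\circ})\le f_n(y^*,\theta^*)+C\Big(\frac1n+\epsilon_n^2\Big).$$
*In particular, if $\epsilon_n=O(n^{-1/2})$, the total regret $n\big(J_n(\mu^{x^\circ})-V_n\big)$ is bounded.*

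### 9.3. Discussion and summary

Apart from ties, the regulator needs two numbers: the intended end time $y^*$ and the price $\theta^*$ of an unpaid loan. It rescues a critical bank when the expected cost of supporting it until $y^*$ is below $1+\theta^*j$. The price need not exceed $K$, because one unit of equity neutralizes one unpaid loan.

This also explains why Theorems 9.1 and 9.2 need no stability. If fluctuations leave a few more hidden links than planned, the regulator absorbs them at a cost of at most $K$ each. In Theorem 9.3 stability is used, but Proposition 8.1 derives it from the regularity of the optimum.

## 10. Proofs

### 10.1. Proof of Lemma 7.1

Let $q_k=(h-k)/(m-k)$ for $k<h$, and $q_k=0$ otherwise. We first show that, for $l\ge c$ and $r=i-l$,
$$\min\{a-K,Krq_k\}\le\psi_k(l)\le Krq_k,\quad\text{and hence}\quad\chi_k(l)=\min\{a,K(1+rq_k)\}.\tag{10.1}$$
The upper bound is the cost of always rescuing. The lower bound is clear if $k\ge h$ or $r=0$. For $r\ge1$ we use backward induction in (7.1).

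If $Krq_k\le a-K$, then $K(1+(r-1)q_k)\le a$, and
$$\psi_{k-1}(l)\ge\pi K(1+(r-1)q_k)+(1-\pi)Krq_k=Krq_{k-1}.$$
If $Krq_k>a-K$, then $K(1+(r-1)q_k)\ge Krq_k>a-K$. Both values averaged in (7.1) are then at least $a-K$. This proves (10.1).

Now let $k\le h$ and $l<i$. Put $r=i-l$ and $u=\max\{c-l,1\}$. The future selection steps form a uniform $r$-subset $A$ of $\{k+1,\dots,m\}$. Its $u$th smallest element $\kappa$ is the next critical step. By (7.1) and (10.1),
$$\psi_k(l)=\mathbb E\min\{a,\Xi(\kappa)\},\qquad \Xi(s)=K\mathbf 1_{\{s\le h\}}\big(1+(r-u)q_s\big).\tag{10.2}$$
The function $\Xi$ is nonincreasing, and
$$\Xi(\kappa)=K\,\mathbb E\big[(|A\cap[0,h]|-u+1)^+\mid\kappa\big].\tag{10.3}$$

(1) Take $k=l=0$. Since $\Xi$ is nonincreasing, (10.2) and (10.3) show that, for some $s\in\{0,\dots,h\}$,
$$\psi_0(0)=\mathbb E\big[a\mathbf 1_{\{l^v_s\ge c\}}+K\mathbf 1_{\{l^v_s<c\}}(l^v_h-c+1)^+\big].$$
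The integrand lies in $[0,1+Kd]$. Apply Lemma 6.1 and (5.2).

(2) For $k\ge h$ the claim is immediate. Let $k<h$ and $1\le r\le m-k$. Replace a uniformly chosen element of $A$ by $k$. Call the new set $A'$ and its $u$th smallest element $\kappa'$.

Then $\kappa'\le\kappa$ and $\chi_k(l+1)=\mathbb E\min\{a,\Xi(\kappa')\}$. Identity (10.3) also holds for $(A',\kappa')$. Since $|A'\cap[0,h]|\le|A\cap[0,h]|+1$,
$$0\le\Delta_k(l)\le\mathbb E[\Xi(\kappa')-\Xi(\kappa)]\le K.$$

(3) The payment $a$ is made at most once, so changing $\theta$ changes $\psi_k$ by at most $j|\theta-\theta'|$. Extending the horizon from $h$ to $h'>h$ cannot lower $\psi_k$. It raises it by at most $Ki(h'-h)/(m-k)$, as we may rescue at every added critical step. The same bounds hold for $\chi_k$. The last assertion follows from $\psi_k=0$ for $h\le k$. ∎

### 10.2. Proof of Proposition 7.2

For two points $\zeta,\zeta'$, let $\varepsilon=|y-y'|+|\theta-\theta'|/K\le2$. For $k<m$, put
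$$\varepsilon_k=\varepsilon+\min\Big\{1,\frac{m\varepsilon}{m-k}\Big\}.$$
Let $d_v=\max\{i_v,j_v\}$ for vulnerable $v$, and $d_v=0$ otherwise. Lemma 7.1 gives
$$|Y_k(\zeta)-Y_k(\zeta')|\le K\min\{1,2d_{W_k}\varepsilon_k\}.$$
On every path, $\sum_kd_{W_k}=\sum_vi_vd_v\le\Sigma^2$. Also
$$\sum_{k<m}\varepsilon_k\le m\varepsilon+\sum_{s=1}^m\sqrt{m\varepsilon/s}\le4m\sqrt\varepsilon.$$
Using $Y_m=0$, the bound $\min\{1,t\}^2\le\sqrt t$ and the Cauchy–Schwarz inequality, we get
$$\sum_k|Y_k(\zeta)-Y_k(\zeta')|^2\le K^2(2\Sigma^2)^{1/2}(4m\sqrt\varepsilon)^{1/2}\le3K^2\Sigma^2\varepsilon^{1/4}.$$
Lemma A.4 now yields
$$\big\|\max_k|M_k(\zeta)-M_k(\zeta')|\big\|_{32}\le CK\Sigma\,\varepsilon^{1/8},\qquad \big\|\max_k|M_k(\zeta)|\big\|_{32}\le CK\sqrt m.$$
Apply Lemma A.5 in the coordinates $(y,\theta/K)$ to the vector $(M_k)_{k\le m}$ with the maximum norm. This proves (7.3).

For (7.4), let $\varrho_0=(1-y^*)/2$ and restrict to $y,y'\le1-\varrho_0$. If $k\ge m(1-\varrho_0)$, then $Y_k$ does not depend on $y$ in this range. Otherwise $m/(m-k)\le1/\varrho_0$. In both cases Lemma 7.1(3) gives $|Y_k(\zeta)-Y_k(\zeta')|\le C'|\zeta-\zeta'|$.

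Lemmas A.4 and A.5, now with exponent $1$, give (7.4) for $\varrho\le\varrho_0$. For larger $\varrho$ it follows from (7.3), since $\Sigma^2=O(n)$. ∎

### 10.3. Proof of Proposition 8.2

The parameter $\xi$ only adds a constant to $f$, so it does not affect regularity. Use (MM) to define $w(b,\lambda)$ on all of $\mathbb R^2$. This function is Lipschitz. It is semialgebraic by (5.2) and Lemma A.6, and hence $C^2$ outside the zero set of a nonzero polynomial. Let $\mathcal P$ be that polynomial multiplied by
$$b\,\Big(\lambda-\sum_\alpha ip_\alpha\Big)\Big(\lambda-b-\sum_\alpha jp_\alpha\Big).$$
Take a distribution $p$ with $\mathcal P(b,\lambda)\neq0$. These three factors are then positive.

Let $w$ and $(w_1,w_2)$ be the value and gradient at $(b,\lambda)$. By local smoothness and the global Lipschitz bound, there is $L>0$ with
$$w(b+s,\lambda+t)\ge w+w_1s+w_2t-L(s^2+t^2)\qquad\text{for all }s,t\in\mathbb R.$$
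Therefore, for each $y$,
$$\inf_{s,t}\ \max_{0\le\theta\le K}\big[f(y,\theta)+(\theta-w_1)s-(\theta y+w_2)t+L(s^2+t^2)\big]\ge w.$$
Exchange the infimum and maximum by Lemma A.7, and minimize in $(s,t)$. We find $\theta\in[0,K]$ with
$$f(y,\theta)\ge w+\frac{(\theta-w_1)^2+(\theta y+w_2)^2}{4L}.\tag{10.4}$$

Let $y^*$ minimize $G$. Since $f(y^*,\cdot)\le w$, (10.4) shows that $\theta^*:=w_1$ maximizes $f(y^*,\cdot)$ on $[0,K]$, and that $w_2=-\theta^*y^*$. Complete $(y^*,\theta^*)$ to a plan.

We check that $0<y^*<1$. With all thresholds zero, (5.1) and (5.3) give, for small $t>0$,
$$G(t)\le\xi+Kt\sum_\alpha ip_\alpha+K(b-\lambda t)<\xi+Kb=G(0).$$
So $y^*>0$. If $y^*=1$, then $\bar Q_{x^*}(1)\le b+\sum_\alpha jp_\alpha-\lambda<0$. As $\bar Z_{x^*}$ is strictly increasing, we would have $G(t)\le\bar Z_{x^*}(t)<\bar Z_{x^*}(1)=w$ for $t$ just below $1$. So $y^*<1$.

By (10.4), Proposition 8.1(1) applies and gives $\theta^*>0$. Finally,
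$$\theta^*|y-y^*|\le|\theta y-\theta^*y^*|+|\theta-\theta^*|,$$
so (10.4) implies (R). ∎

### 10.4. Proof of Theorem 9.1

The upper bound follows from (6.3) and from (5.4) applied to $P_n$. For the lower bound, choose $\theta$ in (7.2) to maximize $f_n(T/m,\cdot)$. Then
$$Z_T\ge n\,w(P_n)-5(1+Kd)-\sup_\zeta\max_k|M_k(\zeta)|.$$
Now (7.3) and $d\le\Sigma$ give (9.1), and hence the lower bound on $V_n$. ∎

### 10.5. Proof of Theorem 9.2

(1) Scheffé's lemma gives $\sum(1+i+j)|P_n-p|\to0$. Hence $f_n\to f$ uniformly and $w(P_n)\to w(p)$. Likewise $\bar D^n_x$, $\bar Z^n_x$ and $\bar Q^n_x$ converge. The degrees are uniformly integrable, so $d=o(n)$ and $\Sigma^2\le m+2dm=o(n^2)$. Apply Theorem 9.1.

(2) Convergence of the cost follows from (6.3), (5.4) and part (1). Let $h=\lfloor my^*\rfloor$ and $\bar D=\bar D_{x^*}(y^*)$, which is the claimed limit. Proposition 6.1 gives $D_h/n\to\bar D$ in $L^1$. By (6.2) and (5.4),
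$$\limsup_n K\,\mathbb E\,IT_T/n\le w(p)-\bar D.$$
Thus $\liminf\mathbb ED_T/n\ge\bar D$. Since $D_T\le D_h$, we conclude that $\mathbb E|D_h-D_T|/n\to0$.

(3) Each $V_n$ is an infimum of affine functions of $K$, so the limit is concave. Write $I=IT_T/n$ and $D=D_T/n$. Inequality (9.1) applies to the given policies with any cost $K'>0$, so
$$\mathbb E\big(w(K')-K'I-D\big)^+\to0.$$
For $K'=K$, this and $J_n\to w(K)$ give $KI+D\to w(K)$ in $L^1$. Therefore
$$\mathbb E\big(w(K')-w(K)-(K'-K)I\big)^+\to0.$$
Letting $K'$ approach $K$ from each side gives $I\to w'(K)$ in $L^1$. The limit of $D$ follows. ∎

### 10.6. Proof of Theorem 9.3

Write $\zeta^*=(y^*,\theta^*)$. Here constants may depend on $p$, $K$, $d$ and the plan, but not on $n$ or on the policy. We take $n$ large.

*Step 1: the lower bound.* Fix any adapted policy. Choose $\theta$ from (R) for $y=T/m$, and put $\zeta=(T/m,\theta)$ and $R=|\zeta-\zeta^*|$. By (5.1) and (5.2), each $\phi_\alpha$ is Lipschitz. So $f_n-f$ has Lipschitz constant at most $C\epsilon_n$, and
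$$f_n(\zeta)-f_n(\zeta^*)\ge\gamma R^2-C\epsilon_nR\ge\tfrac\gamma2R^2-C\epsilon_n^2.$$
Proposition 7.1 gives
$$Z_T\ge nf_n(\zeta^*)-C(1+n\epsilon_n^2)+M_T(\zeta^*)-\big(\Omega(R)-\tfrac\gamma2nR^2\big)^+.$$
By optional stopping, $\mathbb EM_T(\zeta^*)=0$. Splitting according to the dyadic size of $R\sqrt n$, we have
$$\big(\Omega(R)-\tfrac\gamma2nR^2\big)^+\le\Omega(n^{-1/2})+\sum_{s\ge0}\big(\Omega(2^{s+1}n^{-1/2})-\tfrac\gamma24^s\big)^+.$$
Use (7.4) and $(t-t')^+\le t^4/t'^3$ for $t\ge0$, $t'>0$. The right side has expectation at most $C+C\sum_s16^s/64^s<\infty$. This proves the lower bound.

*Step 2: the end time under $\mu^{x^\circ}$.* Put $h=\lfloor my^*\rfloor$ and $u=\lceil\sqrt n+n\epsilon_n\rceil$. We claim that
$$\mathbb P(|T-h|\ge su)\le Ce^{-s^2/C}\qquad(s\ge0).\tag{10.5}$$
It suffices to treat large integers $s$. Transposing two half links in the random order affects at most two nodes, and changes $Q_k$ by at most $2d$. So (6.1) and Lemma A.3 give
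$$|\mathbb EQ_k-n\bar Q(k/m)|\le Cu,\qquad \mathbb P(|Q_k-\mathbb EQ_k|\ge t)\le2e^{-t^2/(Cn)}.\tag{10.6}$$

Suppose $h-(s+1)u<T\le h-su$, and let $k=\max\{0,h-(s+1)u\}$. Since $Q$ falls by at most one per step, $Q_k\le u$. But (8.1) gives $n\bar Q(k/m)\ge su/C$. By (10.6), this event has probability at most $2e^{-s^2/C}$. Summing over the integers from $s$ upward bounds the lower tail.

Suppose $T\ge h+su$, which requires $su\le m$. Let $k=h+\lfloor(y_1-y^*)su\rfloor$. Then $k<T$, so $Q_k>0$. But $k/m\le y_1$, and (8.1) gives $n\bar Q(k/m)\le-su/C$. Another use of (10.6) proves (10.5).

*Step 3: the drift of the priced cost.* Let $\Lambda_k=Z_k+\theta^*Q_k$, so that $\Lambda_T=Z_T$. The threshold $x^\circ_\alpha$ attains (5.2) at $\zeta^*$ for every type. Hence (6.1) gives
$$\mathbb E\Lambda_h=nf_n(\zeta^*)+O(1).\tag{10.7}$$
For $k<m$, the drift $H_k=\mathbb E[\Lambda_{k+1}-\Lambda_k\mid\mathcal G_k]$ equals
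$$H_k=-\theta^*+\frac1{m-k}\sum_{v\text{ vulnerable}}\omega_k^v\,(i_v-l_k^v)\,\mathbf 1_{\{X_k^v=0,\ l_k^v\ge c_v-1\}}.$$
Here $\omega^v_k=K$ if the policy would rescue $v$ at step $k+1$, and $\omega^v_k=1+\theta^*j_v$ otherwise. In particular $|H_k|\le C$.

Let $k/m$ lie in a small fixed neighbourhood of $y^*$, bounded away from $0$, from $1$ and from all $x_\alpha^\circ$. Lemma 6.1 and (5.1) give
$$\mathbb EH_k=\bar\Lambda'(k/m)/\lambda+O(\epsilon_n+1/n).$$
By Proposition 8.1(1), $|\bar\Lambda'(k/m)|\le C|k/m-y^*|$. A transposition changes $H_k$ by at most $C/n$, so $\operatorname{Var}H_k\le C/n$ by Lemma A.3. Thus
$$\|H_k\|_2\le C\,\frac{|k-h|+u}{n}.\tag{10.8}$$
Outside that neighbourhood, (10.8) follows from $|H_k|\le C$.

*Step 4: the upper bound.* Since $T$ is a stopping time,
$$\mathbb E\Lambda_T-\mathbb E\Lambda_h=\sum_{k<m}\mathbb E\big[H_k(\mathbf 1_{\{k<T\}}-\mathbf 1_{\{k<h\}})\big].$$
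The two indicators differ only if $|T-h|\ge|k-h|$. The Cauchy–Schwarz inequality, (10.5) and (10.8) give
$$|\mathbb E\Lambda_T-\mathbb E\Lambda_h|\le C\sum_k\frac{|k-h|+u}{n}\,e^{-(k-h)^2/(Cu^2)}\le C\frac{u^2}n\le C(1+n\epsilon_n^2).$$
Together with (10.7), this proves the upper bound. ∎

# Part 4. Examples

## 11. Sharpness of the two rates

### 11.1. The set up

Let $n$ be a multiple of $8$, and let all in and out degrees equal one. Take $n/4$ nodes with equity $0$, $n/2$ with equity $1$, and $n/4$ with equity $2$. Then $m=n$, $\Sigma^2=2n$, $\epsilon_n=0$, and
$$f(y,\theta)=\tfrac14+\theta\big(\tfrac14-y\big)+\tfrac y2\min\{1+\theta,K\}.$$
An open-loop policy rescues a selected vulnerable node exactly at the steps in some deterministic set, which may depend on $n$. This includes all the policies compared in Xu (2017).

### 11.2. Results

**Theorem 11.1.** *For this network, $w(P_n)=1/2$ both for $K=3$ and for $K=2$.*

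1. *If $K=3$, there is a regular plan and, for large $n$,*
$$\frac1{2(n+2)}\le\frac12-V_n\le\frac Cn.$$
2. *If $K=2$, every sequence of open-loop policies has $J_n=\frac12+o(n^{-1/2})$, whereas for large $n$*
$$\frac1{40\sqrt n}\le\frac12-V_n\le\frac C{\sqrt n}.$$

*Proof.* (1) We have $f(\frac12,\theta)\le\frac12$ for all $\theta$, and
$$f\big(y,\tfrac32-y\big)=\tfrac12+\tfrac12\big(y-\tfrac12\big)^2.$$
So $w=\frac12$, and (R) holds at $(y^*,\theta^*)=(\frac12,1)$ with $\gamma=\frac14$. Theorem 9.3 gives the right inequality.

Without rescues, the cascade ends when $n/4$ of the $n/2$ nonvulnerable nodes have been selected. A given vulnerable node is selected earlier with probability $(n/4)/(n/2+1)$. Hence
$$V_n\le\frac14+\frac12\cdot\frac{n/4}{n/2+1}=\frac12-\frac1{2(n+2)}.$$

(2) Now $f(y,1)=\frac12$ for all $y$, and $f(\frac14,\theta)\le\frac12$ for all $\theta$. So $w=\frac12$, and Theorem 9.1 gives the right inequality.

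Let $N_k$ count the vulnerable nodes among the first $k$ selections. Each adds $2$ to $Z_k+Q_k+k$, whether or not it is rescued. Thus every policy satisfies
$$\frac{Z_T}n=\frac12+\Big(1-\frac Tn\Big)U_T,\qquad U_k=\frac{2N_k-k}{n-k}.$$
By (4.1), $U$ is a martingale with mean zero. The hypergeometric variance formula gives $\mathbb EU_k^2=k/((n-1)(n-k))$. Since $n/4\le T\le3n/4$, we have $\|U_T\|_2=O(n^{-1/2})$.

Put $k_0=n/8$. Suppose that $T/n-\tau_n\to0$ in probability for some $\mathcal G_{k_0}$-measurable $\tau_n\in[0,1]$. The Cauchy–Schwarz inequality and optional stopping then give
$$J_n=\tfrac12+\mathbb E[(1-\tau_n)U_{k_0}]+o(n^{-1/2}).\tag{11.1}$$

Under an open-loop policy, $Q_k$ is nonincreasing, its mean falls by at least $\frac12$ per step, and its variance is at most $n$. By Chebyshev's inequality we may take $\tau_n$ deterministic. The expectation in (11.1) is then zero.

Now consider the following feedback policy. Rescue nobody up to step $k_0$. Afterwards, rescue at every critical step if $U_{k_0}<0$, and at none otherwise.

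Since $Q_{k_0}/n\to\frac3{16}$ in probability, we may take $\tau_n=\frac5{16}$ in the first case and $\tau_n=\frac12$ in the second. By the hypergeometric central limit theorem, $\sqrt n\,U_{k_0}$ converges to a centred normal law with variance $\frac17$. Its second moments are bounded, so (11.1) gives
$$J_n=\frac12-\frac3{16}\mathbb E(-U_{k_0})^++o(n^{-1/2})=\frac12-\frac{3+o(1)}{16\sqrt{14\pi n}}.$$
Finally, $3/(16\sqrt{14\pi})>1/40$. ∎

# Part 5. Summary

In the configuration model with unit loans, threshold policies of the form found by Xu (2017) are asymptotically optimal among all adapted policies whenever the type distribution converges with its first moments. Their parameters and the optimal cost come from (MM), and no stability condition is required.

The total saving available from feedback is $O(\sqrt n)$ when the degrees have bounded second moments, and this order can occur. The saving is $O(1)$ when the vulnerable degrees are bounded, the limiting data are generic, and the empirical data converge at rate $n^{-1/2}$. We have not determined the best constant in this last bound, and we do not claim that it is uniform near the exceptional data.

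# Part 6. Appendix

## A. Standard results used in the proofs

All constants here are absolute.

**Lemma A.1.** (Diaconis and Freedman, 1980, Theorem 4) *Draw $i$ balls from an urn containing $m\ge i$ balls of at most three colours. The laws of the colour sequence with and without replacement differ by at most $3i/m$ on every event.*

**Lemma A.2.** (Joag-Dev and Proschan, 1983) *Two nonincreasing functions of disjoint sets of coordinates of a uniformly random permutation have nonpositive covariance.*

**Lemma A.3.** (Maurey, 1979) *Suppose that a function $F$ of a uniformly random permutation of $m$ objects changes by at most $A$ under every transposition. Then*
$$\operatorname{Var}F\le mA^2,\qquad \mathbb P(|F-\mathbb EF|\ge t)\le2e^{-t^2/(2mA^2)}.$$

This form follows from Azuma's inequality, since revealing the coordinates one at a time gives martingale differences bounded by $A$.

**Lemma A.4.** (Burkholder, 1973; Stein, 1970) *If $(Y_k)$ is adapted and $\sum_kY_k^2\le A^2$ almost surely, then*
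$$\Big\|\max_k\Big|\sum_{s\le k}\big(Y_s-\mathbb E[Y_s\mid\mathcal G_{s-1}]\big)\Big|\Big\|_{32}\le CA.$$

This combines the maximal square function inequality for martingales with Stein's inequality
$$\Big\|\Big(\sum_k\mathbb E[Y_k\mid\mathcal G_{k-1}]^2\Big)^{1/2}\Big\|_{32}\le C\Big\|\Big(\sum_kY_k^2\Big)^{1/2}\Big\|_{32}.$$

**Lemma A.5.** (Kolmogorov; Revuz and Yor, 1999, Theorem I.2.1, after rescaling) *Let $F$ be a continuous random field with values in a Banach space, indexed by a rectangle in $\mathbb R^2$ with sides at most $\varrho$. Let $\beta\in\{1/8,1\}$. If $\big\||F(\zeta)-F(\zeta')|\big\|_{32}\le A|\zeta-\zeta'|^\beta$ for all $\zeta,\zeta'$, then*
$$\Big\|\sup_{\zeta,\zeta'}|F(\zeta)-F(\zeta')|\Big\|_{32}\le CA\varrho^\beta.$$

**Lemma A.6.** (Tarski–Seidenberg and smooth cell decomposition; van den Dries, 1998, Chapters 2 and 7) *Partial minima and maxima of a semialgebraic function over semialgebraic sets are semialgebraic, when they exist. A semialgebraic function on $\mathbb R^2$ is $C^2$ outside the zero set of some nonzero polynomial.*

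**Lemma A.7.** (Sion, 1958) *If $\Phi(\theta,s)$ is continuous on $[0,K]\times\mathbb R^2$, concave in $\theta$ and convex in $s$, then*
$$\inf_s\max_\theta\Phi(\theta,s)=\max_\theta\inf_s\Phi(\theta,s).$$
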